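\documentclass[leqno,11pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{prp}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newenvironment{prf}[1][Proof]{\begin{trivlist}\item[\hskip\labelsep\emph{#1.}]}{\hfill$\Box$\end{trivlist}}
\newcommand{\DDD}{\hfill$\Diamond$}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Prob}{\mathrm{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\per}{\operatorname{per}}

\title{Local equilibrium for stochastic ranking processes with bounded positive intensities and no regularity in the rank}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider $N$ particles ordered by the move-to-front rule. The jump intensities are bounded above and away from $0$ and are Lipschitz in time, and they depend on the particle and on its rank in an arbitrary way. The initial order is uniformly random, or Gibbs distributed with a Lipschitz profile. We prove that on a finite time interval the law of the whole permutation stays within R\'enyi divergence, hence relative entropy, $O(\log N)$ of a Gibbs measure built from the fluid equation. The bound is $O(1)$ if the intensities do not depend on the rank in a fixed fraction of the list at the bottom. This implies a doubly uniform complete law of large numbers with error $O(\sqrt{\log N/N})$. For the uniformly random initial order we also obtain a hydrodynamic limit which depends only on weak limits of the intensities, and a central limit theorem for Lipschitz observables.
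\end{abstract}

2020 MSC Primary 60K35; Secondary 60F15, 60F05, 82C22

\section{Introduction.}

Fix $T>0$ and $R\ge1$. We write $c$ and $C$ for positive constants which depend only on $T$ and $R$ and may change from line to line. A ranking of the particles $1,\dots,N$ is a permutation $\sigma=(\sigma_1,\dots,\sigma_N)$, where $\sigma_k$ is the particle at rank $k$. Let $w_k(i,t)$, $1\le i,k\le N$, satisfy
\begin{equation}\label{e:w}
R^{-1}\le w_k(i,t)\le R,\qquad |w_k(i,t)-w_k(i,s)|\le R|t-s|,\qquad s,t\in[0,T],
\end{equation}
and put $w_k(i,t)=w_k(i,T)$ for $t>T$. In particular, any constant $N\times N$ matrix with entries in $[R^{-1},R]$ is allowed. The \emph{stochastic ranking process} $\sigma(t)$ is the Markov chain in which the particle at rank $k$ jumps to the top,
\[
\sigma\longrightarrow\sigma^k=(\sigma_k,\sigma_1,\dots,\sigma_{k-1},\sigma_{k+1},\dots,\sigma_N),
\]
with intensity $w_k(\sigma_k,t)$. Let $Y^{(N)}(s,t)$ be the fraction of particles which jump during $(s,t]$, jumps from rank $1$ included, and put $K(t)=NY^{(N)}(0,t)$. The particles which have jumped by time $t$ occupy the ranks $1,\dots,K(t)$.

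We compare the process with the fluid with evaporation of \cite{HK,Hfluid}. Let $(\cA,\lambda)$ be a probability space of types, and denote integration with respect to $\lambda$ by $\av{\cdot}$. Given intensities $w(\alpha,y,t)$, the density $u(\alpha,y,t)$ of type $\alpha$ at position $y\in[0,1)$ satisfies $\av u=1$ and
\begin{equation}\label{e:fluid}
\begin{gathered}
\partial_tu+\partial_y(vu)=-wu,\qquad v(y,t)=\int_y^1\av{wu}(z,t)\,dz,\\
v(0,t)\,u(\alpha,0,t)=\int_0^1(wu)(\alpha,y,t)\,dy .
\end{gathered}
\end{equation}
On the initial profile $u_0(\alpha,y)$ we assume
\begin{equation}\label{e:u0}
R^{-1}\le u_0\le R,\quad u_0\text{ is $R$-Lipschitz in }y,\quad \av{u_0}=1,\quad\int_0^1u_0\,dy=1 .
\end{equation}
Define $y_C$ by $\partial_ty_C(s,t)=v(y_C(s,t),t)$ and $y_C(s,s)=0$, and put $y_*(t)=y_C(0,t)$. In \S\ref{s:fluid} we solve \eqref{e:fluid} for $w$ which is only measurable in $y$. The solution equals $u^+$ for $y<y_*(t)$ and $u^-$ for $y\ge y_*(t)$, where $u^\pm$ are locally Lipschitz functions defined for all $y\in[0,1)$.

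For the particle system we take $\cA=\{1,\dots,N\}$ with the uniform measure, and $w(i,y,t)=w_k(i,t)$ for $y\in I_k=[\frac{k-1}N,\frac kN)$. Let $u_k^\pm(i,t)$ be the mean of $u^\pm(i,\cdot,t)$ over $I_k$, and let $b_t$ be the binomial distribution with parameters $N$ and $y_*(t)$. The \emph{local equilibrium} is the probability measure $\nu_t=\tilde\nu_t/Z_t$ obtained by normalizing
\begin{equation}\label{e:nu}
\tilde\nu_t(\sigma,K)=\frac{b_t(K)}{N!}\prod_{k\le K}u_k^+(\sigma_k,t)\prod_{k>K}u_k^-(\sigma_k,t).
\end{equation}
The measure $\nu_0$ is carried by $K=0$, and for $u_0\equiv1$ it is the uniform distribution on rankings.

Our main result is as follows.
\begin{thm}\label{t:main}
Assume \eqref{e:w} and \eqref{e:u0}. Let $P_t$ be the law of $(\sigma(t),K(t))$, with $P_0=\nu_0$. Let $n\in\{1,\dots,N\}$ be such that $w_k=w_N$ for all $k>N-n$; the choice $n=1$ is always possible. Then there is $\theta>0$, depending only on $T$ and $R$, such that
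\begin{equation}\label{e:main}
\sum_{\sigma,K}P_t(\sigma,K)\left(\frac{P_t(\sigma,K)}{\nu_t(\sigma,K)}\right)^{\theta}\le\left(\frac{2N}n\right)^{C},\qquad 0\le t\le T.
\end{equation}
In particular, the relative entropy of $P_t$ with respect to $\nu_t$ is at most $C\log(2N/n)$, and $P_t(B)\le(2N/n)^C\,\nu_t(B)^{\theta/(1+\theta)}$ for every event $B$. \DDD
\end{thm}
If $n$ is a fixed fraction of $N$, these bounds do not depend on $N$. Every property of the permutation whose probability tends to $1$ under $\nu_t$ then has probability tending to $1$ under the true dynamics.

A law of large numbers which is uniform in the initial and the final time, and complete in the sense of Hsu and Robbins, was proved in \cite{Hlln} for independent processes. Theorem~\ref{t:main} gives such a law for the dependent processes considered here. The test functions may be as irregular as the intensities.
\begin{cor}\label{c:lln}
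Under the assumptions of Theorem~\ref{t:main}, let $h_k(i,t)$ be bounded by $1$ in absolute value and $1$-Lipschitz in $t$. Write $h(i,y,t)=h_k(i,t)$ for $y\in I_k$, and
\[
\Delta(t)=\max_{0\le k\le N}\biggl|\frac1N\sum_{j>k}h_j(\sigma_j(t),t)-\int_{k/N}^1\av{hu}(y,t)\,dy\biggr| .
\]
Then for $\varepsilon>0$ and $t\le T$,
\begin{gather}
\Prob[\,\Delta(t)>\varepsilon\,]\le(2N/n)^Ce^{-cN\varepsilon^2},\label{e:lln1}\\
\Prob\Bigl[\,\sup_{t\le T}\Delta(t)+\sup_{0\le s\le t\le T}|Y^{(N)}(s,t)-y_C(s,t)|>\varepsilon\,\Bigr]\le(2N)^Ce^{-cN\varepsilon^2}.\label{e:lln2}
\end{gather}
Hence, for any sequence of such systems on one probability space, both suprema are almost surely $O(\sqrt{\log N/N})$. \DDD
\end{cor}

So far the fluid depends on $N$. To pass to a limit, let $W$ be the set of measurable functions $w:[0,1)\times[0,T]\to[R^{-1},R]$ which are $R$-Lipschitz in $t$, with the distance $\sup_{y,t}|\int_0^y(w-w')(z,t)\,dz|$. We identify functions at distance $0$ and represent each class by the upper right derivative of its primitive. Then $W$ is a compact metric space, and convergence in $W$ is weak convergence in $y$ for each $t$.
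\begin{thm}\label{t:hom}
For each $N$ take intensities satisfying \eqref{e:w} and a uniformly random initial ranking. Let $w^{(N)}_i\in W$ be the function $w(i,\cdot,\cdot)$, and assume that $\frac1N\sum_i\delta_{w^{(N)}_i}$ converges weakly to $\lambda$. Let $u$ and $y_C$ be the fluid solution for the type space $(W,\lambda)$ and $u_0\equiv1$. Then for each continuous $h$ on $W\times[0,1]$, almost surely,
\[
\frac1N\sum_{k=1}^Nh\Bigl(w^{(N)}_{\sigma_k(t)},\frac kN\Bigr)\to\int_0^1\av{hu}(y,t)\,dy,\qquad Y^{(N)}(s,t)\to y_C(s,t),
\]
uniformly in $0\le s\le t\le T$, whatever the dependence between different $N$. \DDD
\end{thm}
By compactness, the convergence assumption always holds along a subsequence. The fluctuations are also Gaussian, although the intensities cannot be differentiated in the position.
\begin{thm}\label{t:clt}
For each $N$ take intensities satisfying \eqref{e:w}, a uniformly random initial ranking, and a function $h(i,y)$ with $|h|\le1$ which is $1$-Lipschitz in $y$. Put $H^{(N)}=N^{-1/2}\sum_kh(\sigma_k(T),k/N)$. Then for each real $\zeta$,
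\[
\lim_{N\to\infty}\Bigl(\E\bigl[e^{\sqrt{-1}\,\zeta(H^{(N)}-\E H^{(N)})}\bigr]-e^{-\zeta^2s_N^2/2}\Bigr)=0,
\]
where $s_N^2\le C$ is given in terms of the fluid by \eqref{e:var}. \DDD
\end{thm}

The hydrodynamic limit was proved in \cite{HH} for position independent intensities, and in \cite{HK,Hcancel} for continuously differentiable intensities with a bounded derivative in the position. Fluctuations of tagged particles were studied in \cite{Nag}. The theorem of \cite{Hcancel} allows unbounded and vanishing intensities and deterministic initial rankings, which we do not treat. Its proof uses common Poisson random measures to couple the process with independent particles driven by the limit flow, and applies \cite{Hlln} to the latter. Such a coupling needs nearby ranks to have nearly equal intensities. Under \eqref{e:w} the intensity may change by order $1$ between adjacent ranks, while the rank of a particle fluctuates by order $\sqrt N$.

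We use instead Yau's relative entropy method \cite{Yau}, in the quantitative spirit of \cite{JM}, with a time dependent exponent as in \cite{Gross}. Three facts make this possible. First, the fluid crosses each position with positive speed, so that $u^\pm$ are locally Lipschitz however rough $w$ is (\S\ref{s:fluid}). Transversality plays a similar role for discontinuous differential equations \cite{Bressan}. Second, measures of the form \eqref{e:nu} can be compared with independent signs at the cost of a constant (\S\ref{s:gibbs}). Third, the transitions can be weighted so that the total inflow to a state depends on $K$ alone. The fluid equation then cancels the leading terms of the entropy production (\S\ref{s:renyi}). We do not prove that the logarithm in Theorem~\ref{t:main} is necessary. The consequences are derived in \S\ref{s:cons}, and \S\ref{s:ex} contains an example.

\section{Fluid equation with measurable intensities.}\label{s:fluid}

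Here the type space $(\cA,\lambda)$ is arbitrary.
\begin{prp}\label{p:fluid}
Let $w(\alpha,y,t)$ be measurable, with values in $[R^{-1},R]$, and $R$-Lipschitz in $t$. Assume \eqref{e:u0}. Then there are functions $u^\pm$ on $\cA\times[0,1)\times[0,T+1]$, locally Lipschitz in $(y,t)$, with the following properties.
\begin{itemize}
\item[(i)] $\av{u^\pm}=1$ and $|\log u^\pm|+|\partial_tu^\pm|+(1-y)|\partial_yu^\pm|\le C$.
\item[(ii)] The function $u$ equal to $u^+$ for $y<y_*(t)$ and to $u^-$ otherwise solves \eqref{e:fluid}, with boundary value $u^+(\alpha,0,t)$. For almost every $(y,t)$ in the whole strip,
\begin{equation}\label{e:transport}
\partial_tu^\pm+v\,\partial_yu^\pm=-(w-\av{wu^\pm})u^\pm .
\end{equation}
Also $u^-(\alpha,y,0)=u_0(\alpha,y)$, $u^-(\alpha,0,t)=u_0(\alpha,0)$, and $u^+(\alpha,y,0)=u^+(\alpha,0,0)$.
\end{itemize}
The pair is unique up to $\lambda$-null sets, even if any finite constant is allowed in (i). Moreover:
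\begin{itemize}
\item[(iii)] $|\partial_tv|\le C(1-y)$ and $ct\le y_*(t)\le1-c$. If $w$ does not depend on $y$ for $y\ge1-\delta$, where $0<\delta\le1$, then $|\partial_yu^\pm|\le C/(1-y+\delta)$.
\item[(iv)] Let $w^{(N)}$ be such intensities, with the same $\cA$ and $u_0$, and suppose $\int_0^yw^{(N)}dz\to\int_0^yw\,dz$ for almost every $\alpha$ and all $y,t$. Then $v^{(N)}\to v$ uniformly, and $\int_0^1\av{|u^{(N)}-u|}\,dy\to0$ uniformly in $t$. \DDD
\end{itemize}
\end{prp}
The next lemma takes the place of a Lipschitz condition in the position.
\begin{lem}\label{l:trans}
Let $X$ and $\tilde X$ be $C^1$ functions on a compact interval, with derivatives in $[R^{-1},R]$. Let $\omega(x,s)$ be measurable and uniformly Lipschitz in $s$, with $|\omega|\le\omega_0$ and $|\partial_s\omega|\le\omega_1(s)$. Then, with $\mathrm{Var}$ denoting total variation,
\begin{multline*}
\Bigl|\int\bigl(\omega(\tilde X(s),s)-\omega(X(s),s)\bigr)ds\Bigr|\\
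\le C\Bigl(\omega_0(1+\mathrm{Var}\,X')+\int\omega_1\,ds\Bigr)\sup|\tilde X-X|+C\omega_0\int|\tilde X'-X'|\,ds .
\end{multline*}
\DDD
\end{lem}
\begin{prf}
Put $F(s)=\int_{X(s)}^{\tilde X(s)}\omega(x,s)\,dx$, a Lipschitz function. Both curves are bi-Lipschitz. So for almost every $s$ the points $X(s)$ and $\tilde X(s)$ are Lebesgue points of $\omega(\cdot,r)$ for all rational $r$, hence for all $r$. Therefore, almost everywhere,
\[
\omega(\tilde X,s)-\omega(X,s)=\frac{F'}{X'}+\omega(\tilde X,s)\Bigl(1-\frac{\tilde X'}{X'}\Bigr)+O\bigl(\omega_1|\tilde X-X|\bigr).
\]
Integrate the first term by parts, and use $|F|\le\omega_0|\tilde X-X|$.
\end{prf}

\begin{prf}[Proof of Proposition~\ref{p:fluid}]
We use the coordinate $x=-\log(1-y)$, in which the velocity is $a=v/(1-y)$. Let $\cX$ be the set of pairs of functions $a(x,t)$, $g(\alpha,t)$, Lipschitz in $x\ge0$ and $t\le T+1$, such that
\begin{gather*}
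R^{-1}\le a\le R,\qquad|\partial_xa|\le R,\qquad\av g=1,\\
M_0^{-1}\le g\le M_0e^{M_0t},\qquad|\partial_ta|,\ |\partial_tg|\le M_1e^{M_1t}.
\end{gather*}
The constants $M_0$ and $M_1$ are chosen below. For $x<0$ we put $w=0$, and give $a$ and $u_0$ their values at $x=0$.

Given $(a,g)\in\cX$ and a point $(x,t)$, let $X$ solve $X'(r)=a(X(r),r)$, $X(t)=x$. Put
\[
s=s(x,t)=\min\{r\ge0\mid X(r)\ge0\},\qquad\Lambda(\alpha)=\int_0^tw(\alpha,X(r),r)\,dr,
\]
and
\begin{equation}\label{e:char}
u^+=\frac{g(\alpha,s)e^{-\Lambda(\alpha)}}{\av{g(\cdot,s)e^{-\Lambda}}},\qquad u^-=\frac{u_0(\alpha,X(0))e^{-\Lambda(\alpha)}}{\av{u_0(\cdot,X(0))e^{-\Lambda}}}.
\end{equation}
Let $x_*(t)$ be the characteristic from $(0,0)$, and let $u=u^+$ for $x<x_*(t)$ and $u=u^-$ otherwise. Define $\Gamma(a,g)=(\hat a,\hat g)$ by
\[
\hat a(x,t)=\int_x^\infty e^{x-z}\av{wu}(z,t)\,dz,\qquad\hat g(\alpha,t)=\frac1{\hat a(0,t)}\int_0^\infty e^{-z}(wu)(\alpha,z,t)\,dz .
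\]

We first show $\Gamma\cX\subset\cX$. The three conditions in the first line are immediate, since $\partial_x\hat a=\hat a-\av{wu}$. The distance between two characteristics changes at most by the factor $e^{R(T+1)}$. Hence $s(x,t)$ and $X(0)$ are $C$-Lipschitz in $(x,t)$, and for $F\ge0$
\begin{equation}\label{e:cov}
\int_0^{x_*(t)}F(s(x,t))\,dx\le C\int_0^tF(s)\,ds .
\end{equation}
We have $c\le u^-\le C$, $u^+\le Cg(\alpha,s)$ and $x_*\le C$, so that
\[
c\le\hat g(\alpha,t)\le C+C\int_0^tg(\alpha,s)\,ds\le Ce^{M_0t}.
\]
These constants do not depend on $M_0$ or $M_1$, and we fix $M_0$ large. Along a characteristic, $X'$ has variation at most $Ce^{M_1t}$ on $[0,t]$. By Lemma~\ref{l:trans}, the derivatives of $\Lambda$ in $x$ and $t$ are at most $Ce^{M_1t}$. Thus
\[
|\partial_xu^\pm|+|\partial_tu^\pm|\le Ce^{M_1t}+CM_1e^{M_1s(x,t)}\mathbf 1_{x<x_*(t)},
\]
with $C$ independent of $M_1$. Now \eqref{e:cov} and $x_*'\le R$ give $|\partial_t\hat a|,|\partial_t\hat g|\le Ce^{M_1t}$, and we fix $M_1$ large.

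For two elements $(a,g)$ and $(\tilde a,\tilde g)$ of $\cX$ put
\[
d(t)=\sup_{x\ge0}e^{-x/2}|a-\tilde a|(x,t)+\av{|g-\tilde g|}(t).
\]
By Gronwall's inequality, their characteristics through $(x,t)$ satisfy
\[
\sup_{[0,t]}|X-\tilde X|+\int_0^t|X'-\tilde X'|\le Ce^{x/2}\int_0^td,
\]
and $|x_*(t)-\tilde x_*(t)|\le C\int_0^td$. Lemma~\ref{l:trans} then yields
\begin{equation}\label{e:stab}
\av{|u-\tilde u|}(x,t)\le Ce^{x/2}\int_0^td+C\,d(s(x,t))\mathbf 1_{x<x_*(t)}
\end{equation}
for $x$ not between $x_*(t)$ and $\tilde x_*(t)$. With \eqref{e:cov}, the function $d(t)$ for the two images is at most $C\int_0^td$. So $\Gamma$ is a contraction for the complete metric $\sup_te^{-2Ct}d(t)$.

At the fixed point, \eqref{e:char} satisfies (i), \eqref{e:transport}, and the initial and boundary conditions. Since $\partial_yv=-\av{wu}$ and $y_*$ is a characteristic, $u$ solves \eqref{e:fluid} in the sense of distributions. Conversely, let $u^\pm$ satisfy (i) and (ii). Integrating \eqref{e:transport} along characteristics gives \eqref{e:char}, with $a=v/(1-y)$ and $g=u^+(\cdot,0,\cdot)$. This pair is a fixed point in $\cX$ for sufficiently large $M_0$ and $M_1$, which proves uniqueness.

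The first claims in (iii) follow from $(a,g)\in\cX$. For the last one, suppose first that $x\ge\log(1/\delta)+R(T+1)$. Then $s=0$ and $\Lambda$ does not depend on $x$, so that $|\partial_xu^\pm|\le Ce^{-x}$ by \eqref{e:u0}, that is, $|\partial_yu^\pm|\le C$. For smaller $x$ we have $1-y\ge c\delta$, and (i) applies.

For (iv), fix a characteristic of $a$. Freezing the time argument on short intervals and using $X(r)$ as the variable of integration, we see that $\Lambda^{(N)}\to\Lambda$ along it. Dominated convergence and equicontinuity give $\Gamma^{(N)}(a,g)\to\Gamma(a,g)$ in $\cX$. The maps $\Gamma^{(N)}$ are uniform contractions, so their fixed points converge. Together with \eqref{e:stab} this proves (iv) for each $t$, and uniformity in $t$ follows from (i).
\end{prf}

\section{Gibbs measures on permutations.}\label{s:gibbs}

From now on $\cA=\{1,\dots,N\}$, unless stated otherwise. Let $S_k^a$, $1\le k\le N$, $a=1,2$, be independent uniform signs.
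\begin{prp}\label{p:dom}
Let $0<\rho\le1$, and let $p_1,\dots,p_N:\cA\to[\rho,\rho^{-1}]$ satisfy $\av{p_k}=1$. Let $z_k=(z_k^1,z_k^2):\cA\to\mathbb R^2$ satisfy $\av{p_kz_k}=0$ and $|z_k^a|\le\beta_k^a$. If $\Psi\ge0$ on $(\mathbb R^2)^N$ is convex in each of its $N$ arguments separately, then
\[
\frac1{N!}\sum_\sigma\Psi\bigl((z_k(\sigma_k))_k\bigr)\prod_kp_k(\sigma_k)\le C_\rho\,\E\,\Psi\bigl((4\beta_k^1S_k^1,4\beta_k^2S_k^2)_k\bigr),
\]
where $C_\rho$ depends only on $\rho$. \DDD
\end{prp}
This rests on a bound for permanents. Closely related estimates are found in \cite{McC,HN}. We give a direct proof of the form we need.
\begin{lem}\label{l:per}
Let $B$ be an $N\times N$ matrix with entries in $[\rho,\rho^{-1}]$ whose columns have mean $1$. Then $\per B\le C_\rho N!$. If the rows also have mean $1$, then $\per B\ge N!/C_\rho$. \DDD
\end{lem}
\begin{prf}
By Sinkhorn's theorem \cite{Sink}, there are positive $x_i$ and $x_k'$ such that all rows and columns of $B'(i,k)=x_iB(i,k)x_k'$ have mean $1$. Comparing two rows gives $x_i/x_j\le\rho^{-2}$, so the entries of $B'$ lie in $[\rho^4,\rho^{-4}]$. Jensen's inequality gives
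\[
1=\frac1{N^2}\sum_{i,k}\frac{B'(i,k)}{x_ix_k'}\ge\Bigl(\prod_ix_i\prod_kx_k'\Bigr)^{-1/N},
\]
hence $\per B\le\per B'$. We may therefore assume that all rows and columns of $B$ have mean $1$, and also that $N\ge4$.

Let $P(I,J)$ be the permanent of $B$ with the rows in $I$ and the columns in $J$ deleted. For $1\le m<N$, let $1+q_m$ be the largest ratio of two such permanents with $|I|=|J|=m$ which differ by the replacement of one element of $I$, or of one element of $J$. If $|I_0|=m-1$ and $i,i'\notin I_0$ are distinct, expansion along a row gives
\[
\frac{P(I_0\cup\{i\},J)}{P(I_0\cup\{i'\},J)}=\frac{\sum_{l\notin J}B(i',l)\,P_l}{\sum_{l\notin J}B(i,l)\,P_l},\qquad P_l=P(I_0\cup\{i,i'\},J\cup\{l\}).
\]
There is a similar formula for columns. In particular $q_m\le\rho^{-2}$.

Let $m\le N/2$. The total weights $\sum_{l\notin J}B(i',l)$ and $\sum_{l\notin J}B(i,l)$ have ratio at most $1+C_\rho m/N$. After normalization each weight is at least $\rho/N$, so the two probability vectors have a common part of mass at least $\rho/2$. Since $\max P_l\le(1+q_{m+1})\min P_l$, we obtain
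\[
q_m\le(1-\rho/2)\,q_{m+1}+C_\rho m/N .
\]
Iteration gives $q_1\le C_\rho/N$. Expanding $\per B$ along a column, we conclude that $P(\{i\},\{k\})/\per B=N^{-1}+O_\rho(N^{-2})$ for all $i$ and $k$.

This applies to each of the matrices $B_s=1+s(B-1)$, $0\le s\le1$, defined entrywise. Therefore
\[
\frac d{ds}\log\per B_s=\sum_{i,k}(B(i,k)-1)\bigl(N^{-1}+O_\rho(N^{-2})\bigr)=O_\rho(1).
\]
Both bounds follow, because $\per B_0=N!$.
\end{prf}

\begin{prf}[Proof of Proposition~\ref{p:dom}]
We use a randomization known from the theory of multiplicative systems \cite{JK}. We may assume $\beta_k^a>0$. Given $\sigma$, choose $S_k\in\{\pm1\}^2$ independently in $k$, with probabilities
\[
\frac14\Bigl(1+\sum_{a=1,2}\frac{S_k^az_k^a(\sigma_k)}{4\beta_k^a}\Bigr).
\]
The conditional mean of $4\beta_k^aS_k^a$ is $z_k^a(\sigma_k)$, so Jensen's inequality applies to $\Psi$, one argument at a time. For fixed signs, the functions $p_k\,(1+\sum_aS_k^az_k^a/(4\beta_k^a))$ have mean $1$ and values in $[\rho/2,2/\rho]$. By Lemma~\ref{l:per}, each configuration of signs has total weight at most $C_\rho4^{-N}$.
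\end{prf}
We shall combine Proposition~\ref{p:dom} with a standard bound. If $S$ is a vector of independent uniform signs and $M$ is a matrix, then
\begin{equation}\label{e:quad}
\E\,e^{\gamma|MS|^2}\le e^{2\gamma\operatorname{tr}MM^*},\qquad 0\le\gamma\|M\|^2\le\tfrac14 .
\end{equation}
Indeed, with a standard Gaussian vector $G$, the left hand side equals $\E\,e^{\sqrt{2\gamma}\,G\cdot MS}\le\E\,e^{\gamma|M^*G|^2}=\det(1-2\gamma MM^*)^{-1/2}$.

\section{Bound on the R\'enyi divergence.}\label{s:renyi}

This section contains the proof of Theorem~\ref{t:main}. Put
\[
L=\log\frac{2N}n,\quad m_k=N-k+n,\quad\tau_k=m_k^{-1/2},\quad V_k=Nv\Bigl(\frac kN,t\Bigr).
\]
Then $\sum_k\tau_k^2\le CL$, $\sum_{k\ge j}\tau_k\le2\sqrt{m_j}$, and $\sum_{j<k}m_j^{-2}\le m_k^{-1}$.

The derivatives of $u^\pm$ are rough on the lattice scale. We therefore average in time, the variable in which $w$ is regular, and put
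\[
p_k^\pm(i,t)=\frac1{\tau_k}\int_t^{t+\tau_k}u^\pm\Bigl(i,\frac{k-1}N,s\Bigr)ds,\qquad1\le k\le N+1.
\]
Here $\tau_{N+1}=\tau_N$, and $u^\pm$ extends to $y=1$ by Proposition~\ref{p:fluid}(iii) with $\delta=n/N$. Define $\psi_t$ by the right hand side of \eqref{e:nu}, with $p_k^\pm$ in place of $u_k^\pm$.

For a state $\eta=(\sigma,K)$, let $\eta^k=(\sigma^k,K+\mathbf 1_{k>K})$ be the state after a jump from rank $k$. Given $t>0$, $\theta_0>0$, and positive weights $q(\eta,k)$, put
\begin{equation}\label{e:U}
\begin{aligned}
U(\eta)&=\sum_kw_k(\sigma_k)\Bigl(\frac{q(\eta,k)^{\theta_0}-1}{\theta_0}-1\Bigr)+Q(\eta)-\partial_t\log\psi_t(\eta),\\
Q(\eta')&=\sum_{(\eta,k):\ \eta^k=\eta'}\frac{\psi_t(\eta)\,w_k(\sigma_k)}{\psi_t(\eta')\,q(\eta,k)} .
\end{aligned}
\end{equation}
Here and below we often omit $t$. We shall see that $U$ bounds the growth of the divergence, for any choice of weights.
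\begin{prp}\label{p:U}
There are $\theta_0\in(0,\frac12]$ and $\gamma>0$, depending only on $T$ and $R$, such that for each $t\in(0,T]$ the weights can be chosen to satisfy
$\sum_\eta\psi_t(\eta)e^{\gamma U(\eta)}\le e^{CL}$. \DDD
\end{prp}
We first record the lattice form of \eqref{e:transport}.
\begin{lem}\label{l:p}
For either sign, $\av{p_k^\pm}=1$, $c\le p_k^\pm\le C$, and $|p_k^\pm(i,t)-u^\pm(i,y,t)|\le C\tau_k$ for $y\in I_k$. Define
\[
d_k^\pm=1-p_{k+1}^\pm/p_k^\pm,\qquad\bar w_k^\pm=\av{w_kp_k^\pm},\qquad\xi_k^\pm=w_k-\bar w_k^\pm,
\]
and define $r_k^\pm$ by
\begin{equation}\label{e:lattice}
\partial_t\log p_k^\pm=V_kd_k^\pm-\xi_k^\pm+r_k^\pm .
\end{equation}
Then $d_k^\pm$, $\xi_k^\pm$ and $r_k^\pm$ have mean $0$ with respect to $p_k^\pm$. Moreover $|r_k^\pm|\le C\tau_k$, and $|d_k^\pm|\le C_1/m_k$ with a constant $C_1=C_1(T,R)\ge1$. \DDD
\end{lem}
\begin{prf}
We omit the sign. On $I_k$ we have $|\partial_yu|\le CN/m_k$, $|\partial_tu|\le C$, and $N(1-y)\le m_k$. Also $|\tau_{k+1}-\tau_k|\le C\tau_k/m_k$. These give the bounds on $p_k$ and $d_k$.

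Average \eqref{e:transport} over $I_k\times[t,t+\tau_k]$. The mean of $\partial_tu$ is $\partial_tp_k+O(1/(m_k\tau_k))$. The mean of $\partial_yu$ is $N(p_{k+1}-p_k)+O(N\tau_k/m_k)$. On this rectangle $v=V_k/N+O((1+m_k\tau_k)/N)$, and $V_k\le Rm_k$. So the mean of $v\,\partial_yu$ is $V_k(p_{k+1}-p_k)+O(\tau_k)$. The right hand side of \eqref{e:transport} is $-\xi_kp_k+O(\tau_k)$. Since $1/(m_k\tau_k)=\tau_k$, we obtain $|r_k|\le C\tau_k$. The three means vanish because $\av{p_k}=\av{p_{k+1}}=1$ for all $t$.
\end{prf}

\begin{prf}[Proof of Proposition~\ref{p:U}]
Put $\theta_0=1/(4C_1)$, and fix $\eta=(\sigma,K)$. The symbols $p_k,d_k,\bar w_k,\xi_k,r_k$ now carry the sign $+$ if $k\le K$ and $-$ if $k>K$. Sums over these two ranges are denoted by $\sum_+$ and $\sum_-$. Outside $\av{\cdot}$, a function with index $k$ and no argument is evaluated at $\sigma_k$. Put
\begin{gather*}
K_+=K,\quad K_-=N-K,\quad N_+=Ny_*,\quad N_-=N-N_+,\\
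D=|K-N_+|,\qquad J=\frac{D^2}{K+N_+},\\
X_k=\sum_{j<k}d_j,\qquad\Theta=L+J+\sum_kX_k^2 .
\end{gather*}
Note that $N_-\ge cN$ and $D^2/N\le2J$. Chernoff's bounds for the binomial distribution give $b_t(J\ge x)\le2e^{-x/2}$, so that
\begin{equation}\label{e:J}
\sum_Kb_t(K)e^{J/4}\le C .
\end{equation}

\emph{Step 1. The weights.} For $1\le K'\le N$ put
\[
\Phi_{K'}(i)=\sum_{k\le K'}w_k(i)p_k^+(i)+\sum_{k\ge K'}w_k(i)p_k^-(i).
\]
With $K'=K+\mathbf 1_{k>K}$, and with the sign belonging to $k$, we choose
\[
q(\eta,k)=\frac{N_\pm}{K_\pm}\,e^{A_k},\qquad e^{A_k}=\frac{\Phi_{K'}(\sigma_k)}{V_0\,p_1^+(\sigma_k)}\prod_{j<k}\frac1{1-d_j}.
\]
In the jump $\eta\to\eta^k$ all particles other than $\sigma_k$ keep their signs. For both signs $b_t(K)/b_t(K')=(N_\pm/K_\pm)(K'/N_+)$. Hence
\[
\frac{\psi_t(\eta)\,w_k(\sigma_k)}{\psi_t(\eta^k)\,q(\eta,k)}=\frac{K'V_0}{N_+}\,\frac{w_k(\sigma_k)p_k(\sigma_k)}{\Phi_{K'}(\sigma_k)} .
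\]
A state $(\sigma',K')$ with $K'\ge1$ is entered by one jump of sign $+$ for each $k\le K'$, and by one jump of sign $-$ for each $k\ge K'$. The jumping particle is always $\sigma'_1$, so the last fractions add up to $1$. Thus $Q(\sigma,K)=KV_0/N_+$, which is also true for $K=0$.

Let $\rho_+$ and $\rho_-$ be the means of $\av{wu}$ over $[0,y_*]$ and $[y_*,1]$. Then $V_0=N_+\rho_++N_-\rho_-$ and $Ny_*'=N_-\rho_-$, and therefore
\[
Q-\partial_t\log b_t(K)=K_+\rho_++K_-\rho_- .
\]
Consequently $U=U_0+U_++U_-$, where
\begin{align*}
U_0&=\sum_kw_k\frac{e^{\theta_0A_k}-1}{\theta_0}+V_0-\sum_kw_k-\sum_k\partial_t\log p_k,\\
U_\pm&=\frac{(N_\pm/K_\pm)^{\theta_0}-1}{\theta_0}\sum\nolimits_\pm w_ke^{\theta_0A_k}+(K_\pm-N_\pm)\rho_\pm .
\end{align*}
The first term of $U_\pm$ is absent if $K_\pm=0$.

\emph{Step 2. Expansion of the weights.} Define $\epsilon(i)$ by
\begin{equation}\label{e:eps}
\sum_kw_k(i)p_k(i)=V_0\,p_1^+(i)\,(1+\epsilon(i)).
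\end{equation}
By Lemma~\ref{l:p}, the left hand side is $N\int_0^1wu\,dy+O(\sqrt N+D)$, and $V_0p_1^+=V_0u^+(i,0,t)+O(\sqrt N)$. The boundary condition in \eqref{e:fluid} gives $N\epsilon^2\le C(1+J)$. The function $\Phi_{K'}$ lies between $cN$ and $CN$, and differs from \eqref{e:eps} by $O(1)$. Hence $E_k=A_k-X_k$ satisfies
\begin{equation}\label{e:E}
E_k=\epsilon(\sigma_k)+O\Bigl(\frac{1+J}N+\frac1{m_k}\Bigr),\qquad|E_k|\le C,\qquad\sum_kE_k^2\le C\Theta .
\end{equation}

The $X_k$ are not bounded, but we claim that $\chi_k=e^{\theta_0|X_k|}-1$ satisfies
\begin{equation}\label{e:chi}
\sum_k\chi_k^2\le C\sum_kX_k^2 .
\end{equation}
Only the indices with $|X_k|\ge1$ need attention. Let $\ell$ be their number. For such a $k$, since $X_1=0$, there is $j\in[k-\ell,k)$ with $|X_j|<1$. Then
\[
|X_k|\le1+C_1\log(m_j/m_k)\le1+C_1\log(1+\ell/m_k),
\]
so that $\chi_k^2\le C(1+\ell/m_k)^{1/2}$. The $m_k$ are distinct positive integers, so these $\ell$ terms add up to at most $C\ell$. This proves \eqref{e:chi}. We also have
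\begin{equation}\label{e:taylor}
|e^{\theta_0A_k}-1|\le C(\chi_k+|E_k|),\qquad|e^{\theta_0A_k}-1-\theta_0A_k|\le C(\chi_k^2+E_k^2).
\end{equation}

\emph{Step 3. The term $U_0$.} Insert \eqref{e:lattice} and \eqref{e:E}--\eqref{e:taylor}. The sums $\sum_k\xi_k$ cancel, and we are left with
\begin{align*}
U_0={}&\Bigl(\sum_kw_k\epsilon(\sigma_k)+V_0-\sum_k\bar w_k\Bigr)+\sum_j\Bigl(\sum_{k>j}\bar w_k-V_j\Bigr)d_j\\
&+\sum_k\xi_kX_k-\sum_kr_k+O(\Theta).
\end{align*}
If each $w_k\epsilon(\sigma_k)$ is replaced by its mean $\av{p_kw_k\epsilon}$, then by \eqref{e:eps} the first bracket becomes $V_0\av{p_1^+\epsilon^2}=O(\Theta)$.

The coefficient of $d_j$ is $O(\sqrt{m_j}+D_j)$, where $D_j$ is the length of the part of $[j,N]$ lying between $K$ and $N_+$. We have $\sum_jD_j^2/m_j^2\le CJ$. Indeed, if $D\le N_-/2$, then $D_j\le D$, and $m_j\ge cN$ whenever $D_j\neq0$. If $D>N_-/2$, then $J\ge cN$, and we use $D_j\le m_j$. Thus
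\begin{equation}\label{e:U0}
U_0=\sum_k\xi_kX_k+\sum_kz_k+O(\Theta),
\end{equation}
where the functions $z_k$ depend on $K$ but not on $\sigma$, and satisfy $\av{p_kz_k}=0$ and $\sum_k\sup_iz_k(i)^2\le C(L+J)$.

\emph{Step 4. The terms $U_\pm$.} Suppose first that $K_\pm<N_\pm/2$. Then $N_\pm\le CJ$, and the second term of $U_\pm$ is negative. If $K_\pm>0$, then $\theta_0\le\frac12$ and the Schwarz inequality give
\[
U_\pm\le C\Bigl(\frac{N_\pm}{K_\pm}\Bigr)^{1/2}\Bigl(K_\pm+\Bigl(K_\pm\sum_k\chi_k^2\Bigr)^{1/2}\Bigr)\le C\Theta .
\]
Suppose next that $K_\pm\ge N_\pm/2$. Then $D^2/K_\pm\le CJ$. Since $(x^{\theta_0}-1)/\theta_0\le x-1$,
\[
U_\pm\le\frac{N_\pm-K_\pm}{K_\pm}\,F_\pm\le\frac{D^2+F_\pm^2}{K_\pm},\qquad F_\pm=\sum\nolimits_\pm w_ke^{\theta_0A_k}-K_\pm\rho_\pm .
\]
Lemma~\ref{l:p} and \eqref{e:taylor} give
\[
F_\pm=\sum\nolimits_\pm\xi_k+O\Bigl(D+\sum\nolimits_\pm(\tau_k+\chi_k+|E_k|)\Bigr).
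\]
By the Schwarz inequality, in both cases
\begin{equation}\label{e:Upm}
U_\pm\le C\Theta+C\Xi_\pm,\qquad\Xi_\pm=\frac1{K_\pm\vee1}\Bigl(\sum\nolimits_\pm\xi_k\Bigr)^2 .
\end{equation}

\emph{Step 5. Exponential moments.} By \eqref{e:U0} and \eqref{e:Upm}, $U$ is at most $C(L+J)$ plus the sum of the five quantities
\[
\sum_kz_k,\qquad C\Xi_+,\qquad C\Xi_-,\qquad C\sum_kX_k^2,\qquad\sum_k\xi_kX_k .
\]
Fix $K$. For each of these quantities $F$ and all $\gamma\le c$, we claim
\begin{equation}\label{e:five}
\frac1{N!}\sum_\sigma e^{5\gamma F}\prod_kp_k(\sigma_k)\le Ce^{C\gamma(L+J)}.
\end{equation}
The first four are convex in the centered variables, and the last is affine in each pair $(d_k,\xi_k)$. So Proposition~\ref{p:dom} reduces \eqref{e:five} to independent signs.

For the first quantity use $\cosh x\le e^{x^2/2}$. For $\Xi_\pm$ use \eqref{e:quad}, with norm and trace at most $C$. For the fourth use \eqref{e:quad} with $M_{kj}=C\mathbf 1_{j<k}/m_j$. Here $\operatorname{tr}MM^*\le CL$. Also $(M^*x)_j=Cm_j^{-1}\sum_{k>j}x_k$ with $m_j\ge N-j$, so that $\|M\|\le C$ by Hardy's inequality. For the fifth, first average over the signs which replace the $\xi_k$. This gives the bound $\exp(C\gamma^2|MS|^2)$, and we are back in the fourth case.

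Finally, the exponential of a sum of five terms is at most the sum of the exponentials of five times each term. Hence \eqref{e:five} and \eqref{e:J} prove the proposition for small $\gamma$.
\end{prf}

\begin{prf}[Proof of Theorem~\ref{t:main}]
For $t>0$ put $f=P_t/\psi_t$. Let $0<\theta\le\theta_0$ be fixed for the moment. The forward equation gives
\begin{align*}
\frac d{dt}\sum_\eta\psi_tf^{1+\theta}={}&(1+\theta)\sum_{\eta,k}\psi_t(\eta)w_k(\sigma_k)f(\eta)\bigl(f(\eta^k)^\theta-f(\eta)^\theta\bigr)\\
&-\theta\sum_\eta\psi_tf^{1+\theta}\,\partial_t\log\psi_t .
\end{align*}
With $q=q(\eta,k)$, Young's inequality gives
\[
(1+\theta)f(\eta)f(\eta^k)^\theta\le q^\theta f(\eta)^{1+\theta}+\theta q^{-1}f(\eta^k)^{1+\theta}.
\]
Since $(q^\theta-1)/\theta$ is non-decreasing in $\theta$, the definition \eqref{e:U} yields
\begin{equation}\label{e:diff}
\frac d{dt}\sum_\eta\psi_tf^{1+\theta}\le\theta\sum_\eta\psi_tf^{1+\theta}U .
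\end{equation}
Let $\pi$ be the probability measure proportional to $\psi_tf^{1+\theta}$, and put $\mathcal H=\sum\pi\log(\pi/\psi_t)$. Jensen's inequality and Proposition~\ref{p:U} give $\sum\pi U\le(\mathcal H+CL)/\gamma$. This does not require $\psi_t$ to be normalized.

Now let $\theta=\theta(t)$ be determined by $\theta(0)=\theta_0$ and $\kappa'=-\kappa/\gamma$, where $\kappa=\theta/(1+\theta)$. By \eqref{e:diff},
\begin{equation}\label{e:gross}
\frac d{dt}\Bigl(\frac1{1+\theta}\log\sum_\eta\psi_tf^{1+\theta}\Bigr)\le\kappa'\mathcal H+\kappa\sum\pi U\le CL .
\end{equation}
As $t\downarrow0$ with $N$ fixed, $P_t(\sigma,K)=O(t^K)$ and $\psi_t(\sigma,K)$ is of exact order $t^K$. So the sum in \eqref{e:gross} tends to the corresponding sum at $t=0$, taken over $K=0$.

It remains to compare $\psi_t$ with $\tilde\nu_t$. For $|a|\le2$ we have $\av{p_k^\pm(u_k^\pm/p_k^\pm)^a}=1+O(\tau_k^2)$, since both densities have mean $1$. Lemma~\ref{l:per} therefore gives
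\begin{equation}\label{e:compare}
\sum_\eta\psi_t\,(\tilde\nu_t/\psi_t)^a\le e^{CL},\qquad|a|\le2.
\end{equation}
The same lemma gives $Z_t\le C$ and, by the last condition in \eqref{e:u0}, $Z_0\ge c$. Hence $\sum\psi_0f^{1+\theta_0}\le e^{CL}$ at $t=0$, and \eqref{e:gross} implies $\sum\psi_tf^{1+\theta(t)}\le e^{CL}$ for $t\le T$. H\"older's inequality and \eqref{e:compare} with $a=-1-\theta(t)$ yield
\[
\sum_\eta P_t\,(P_t/\tilde\nu_t)^{\theta(t)/2}\le e^{CL}.
\]
By Jensen's inequality, the exponent may be lowered to $\theta(T)/2$. Since $Z_t\le C$, this proves \eqref{e:main}. The other two claims follow from the inequalities of Jensen and H\"older. In the same way we obtain
\begin{equation}\label{e:transfer}
P_t(B)\le(2N/n)^C\,\tilde\nu_t(B)^c
\end{equation}
for every event $B$.
\end{prf}

\section{Laws of large numbers and fluctuations.}\label{s:cons}

\begin{prf}[Proof of Corollary~\ref{c:lln}]
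Given $K$, center each $h_j$ with respect to $u_j^\pm$, where the sign is as in \eqref{e:nu}. This changes the expression in $\Delta(t)$ by at most $2D/N$. Apply Proposition~\ref{p:dom} to the exponential of a multiple of the largest absolute partial sum. L\'evy's maximal inequality and \eqref{e:J} then give $\tilde\nu_t(\Delta(t)>\varepsilon)\le Ce^{-cN\varepsilon^2}$. So \eqref{e:lln1} follows from \eqref{e:transfer}.

For \eqref{e:lln2} we may assume that $N$ is large and $N^{-1/2}\le\varepsilon\le3$. Put $t_l=lT/N$. After the first time at which $\Delta$ exceeds $\varepsilon$, with conditional probability at least $e^{-RT}$ there is no jump until the next $t_l$. On this event $\Delta$ changes by at most $C/N$ in the meantime. Hence
\[
\Prob\bigl[\,\sup_t\Delta(t)>\varepsilon\,\bigr]\le e^{RT}\sum_{l=0}^N\Prob[\,\Delta(t_l)>\varepsilon/2\,],
\]
which bounds the first supremum.

For fixed $s$, the process $NY^{(N)}(s,\cdot)$ is a counting process. When its value is $k$, its intensity is $\sum_{j>k}w_j(\sigma_j,t)\le RN$. By the exponential martingale inequality, its martingale part stays below $N\varepsilon$ in absolute value, except with probability $2e^{-cN\varepsilon^2}$. By the first part with $h=w/R$, the intensity stays within $RN\varepsilon$ of $Nv(k/N,t)$, except with probability $(2N)^Ce^{-cN\varepsilon^2}$. Since $|\partial_yv|\le R$, Gronwall's inequality gives $\sup_t|Y^{(N)}(s,t)-y_C(s,t)|\le C\varepsilon$ outside these events.

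Use this for $s=t_0,\dots,t_N$, and extend both functions by $0$ to $t<s$. They are non-increasing in $s$, and $y_C$ is $C$-Lipschitz. As in \cite{Hlln}, monotonicity extends the bound from the grid to all $s$. The last assertion follows from the Borel--Cantelli lemma.
\end{prf}

\begin{prf}[Proof of Theorem~\ref{t:hom}]
By Skorokhod's representation theorem, the empirical measures and $\lambda$ are the laws of $W$-valued random variables which converge almost surely on a common probability space. Take this space as $\cA$. By uniqueness in Proposition~\ref{p:fluid}, each fluid solution depends on the type only through its intensity function, so it is not affected by this change of type space. Proposition~\ref{p:fluid}(iv) shows that the integrals $\int\av{hu}\,dy$ and the curves $y_C$ of the $N$-th fluid converge uniformly to those of $(W,\lambda)$. Corollary~\ref{c:lln} completes the proof.
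\end{prf}

We turn to Theorem~\ref{t:clt}, and take $u_0\equiv1$ and $n=1$. For a function $\phi(i,y,t)$ put
\[
G_t\phi\,(y)=\int_0^y\av{u(\cdot,z,t)\,\partial_z\phi}\,dz,\qquad j=\phi(i,0,t)-\phi(i,y,t)+G_t\phi\,(y).
\]
Thus $j(i,y,t)$ approximates the change in $\sum_k\phi(\sigma_k,k/N,t)$ when particle $i$ jumps from $y$.
\begin{lem}\label{l:back}
There is a locally Lipschitz solution of
\begin{equation}\label{e:back}
\partial_t\phi+v\,\partial_y\phi+wj=0\ \text{ a.e.},\qquad\phi(\cdot,\cdot,T)=h,
\end{equation}
such that $|\phi|+|\partial_t\phi|+(1-y)|\partial_y\phi|\le C(1-y)^{-1/8}$. The same bounds hold for $j$. \DDD
\end{lem}
\begin{prf}
We use the coordinate $x$ and the norm $\|\phi\|=\sup_{i,x}e^{-x/8}|\phi|$. The function $u$ is Lipschitz in $x$ apart from one bounded jump, so integration by parts gives $\|G_t\phi\|\le C\|\phi\|$. Proposition~\ref{p:fluid}(i) and $x_*'\le R$ give $\|(G_t-G_s)\phi\|\le C|t-s|\,\|\partial_x\phi\|$.

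Starting from $0$, iterate the map
\[
\hat\phi(i,x,t)=h(i,X(T))+\int_t^T(wj)(i,X(r),r)\,dr,
\]
where $X$ is the characteristic through $(x,t)$. The integral has norm at most $C\int_t^T\|\phi(r)\|\,dr$, so the iterates are bounded and converge in norm.

Suppose $\|\partial_x\phi(r)\|+\|\partial_r\phi(r)\|\le Me^{M(T-r)}$ with $M\ge1$. Then $\|wj\|\le C$ and $\|\partial_r(wj)\|\le CMe^{M(T-r)}$. Lemma~\ref{l:trans}, applied to $\omega=wj$ within a bounded distance of $x$, gives $\|\partial_x\hat\phi(t)\|\le Ce^{M(T-t)}$. The same bound holds for $\partial_t\hat\phi=-a\,\partial_x\hat\phi-wj$. So for large $M$ the supposed bound holds for all iterates and for their limit.
\end{prf}
Let $\phi^\circ$ be obtained from $\phi(\cdot,\cdot,0)$ by subtracting its mean in $i$ and then its mean in $y$. The variance in Theorem~\ref{t:clt} is
\begin{equation}\label{e:var}
s_N^2=\int_0^1\av{(\phi^\circ)^2}\,dy+\int_0^T\!\!\int_0^1\av{uwj^2}\,dy\,dt\le C .
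\end{equation}

\begin{prf}[Proof of Theorem~\ref{t:clt}]
Let $N$ be large, and put $\tau=N^{-1/4}$ and $\kappa_k=(N/m_k)^{1/8}$. Let $\phi_k(i,t)$ be the mean of $\phi(i,\frac{k-1}N,\cdot)$ over the time window $[(1-\tau)t,(1-\tau)t+\tau T]$. Put $\nabla\phi_k=\phi_{k+1}-\phi_k$ for $k<N$ and $\nabla\phi_N=0$, so that $|\nabla\phi_k|\le C\kappa_k/m_k$. Let $u_k$ be the mean of $u$ over $I_k$. For a function $g_k$ of the particle write $[g_k]=g_k(\sigma_k)-\av{u_kg_k}$.

A jump from rank $k$ changes $F_t=\sum_k\phi_k(\sigma_k(t),t)$ by $j_k(\sigma_k)+X_k$, where now
\[
j_k=\phi_1-\phi_k+\sum_{l<k}\av{u_l\nabla\phi_l},\qquad X_k=\sum_{l<k}[\nabla\phi_l].
\]
Both terms are $O(\kappa_k)$. On $I_l$, $l<N$, we have $|u-u_l|\le C/m_l$, except in the cell containing $y_*$, where $m_l\ge cN$. With the bounds on $G_t$ in the proof of Lemma~\ref{l:back}, this gives $j_k=j+O(\kappa_k(\tau+m_k^{-1}))$ on $I_k$, for $k<N$ and for all times in the window. Averaging \eqref{e:back} as in Lemma~\ref{l:p}, we find
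\[
r_k:=\partial_t\phi_k+V_k\nabla\phi_k+w_kj_k=O\bigl(\kappa_k(\tau+(\tau m_k)^{-1})\bigr).
\]
For $k=N$ this bound is immediate. Since $\sum_{k>l}\av{u_kw_k}=V_l$, the drift of $F_t$ is a deterministic function of $t$ plus
\begin{equation}\label{e:drift}
\sum_k[r_k]+\sum_k[w_k]X_k .
\end{equation}

Fix $K$ with $D\le N^{5/8}$. The densities in \eqref{e:nu} differ from $u_k$ for at most $D+1$ indices, all with $m_k\ge cN$. Changing the centering to these densities therefore changes $\sum_k[r_k]$ by $O(N^{3/8})$, each $X_k$ by $O(N^{-3/8})$, and at most $D+1$ of the $[w_k]$ by $O(1)$. These changes do not depend on $\sigma$. Moreover
\[
\sum_k\sup r_k^2\le CN^{3/4},\quad\sum_{l<k}\sup|\nabla\phi_l|^2\le\frac{C\kappa_k^2}{m_k},\quad\sum_k\frac{\kappa_k^2}{m_k}\le CN^{1/4},\quad\sum_k\kappa_k^4\le CN .
\]
Apply Proposition~\ref{p:dom} and Khintchine's inequality, the latter twice for the bilinear term. In every $L^q$ norm, $2\le q<\infty$, for the measure $\tilde\nu_t(\cdot,K)/b_t(K)$, we obtain
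\begin{gather*}
\sum_k[r_k]=O_q(N^{3/8}),\qquad\sum_k[w_k]X_k=O_q(N^{1/4}),\\
\sum_kX_k^2=O_q(N^{1/4}),\qquad\sum_k[w_kj_k^2]=O_q(N^{5/8}).
\end{gather*}
At $t=T$ we also obtain $\sum_k[\phi_k-h(\cdot,k/N)]=O_q(N^{3/8})$.

By Markov's inequality, \eqref{e:J} and \eqref{e:transfer}, the $P_t$-probability that one of these five quantities exceeds its stated order by the factor $N^{1/100}$ decays faster than any power of $N$, uniformly in $t$. All five are bounded by a fixed power of $N$. So their $L^1(P_t)$ norms obey the same bounds, up to the factor $CN^{1/100}$.

In particular, \eqref{e:drift} is $o(\sqrt N)$ in $L^1$. If $M_t$ is the martingale part of $F_t$, it follows that
\[
H^{(N)}-\E H^{(N)}=N^{-1/2}(F_0-\E F_0)+N^{-1/2}M_T+o(1)\quad\text{in }L^1 .
\]
The jumps of $N^{-1/2}M$ are $O(N^{-3/8})$. Its predictable quadratic variation at time $T$ is, in $L^1$,
\[
\frac1N\int_0^T\sum_kw_k(\sigma_k)\bigl(j_k(\sigma_k)+X_k\bigr)^2dt=\int_0^T\!\!\int_0^1\av{uwj^2}\,dy\,dt+o(1).
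\]

It suffices to consider subsequences along which both terms of \eqref{e:var} converge. Martingales whose jumps tend to $0$ uniformly, and whose predictable quadratic variations converge in probability to a constant, have asymptotically normal terminal values \cite[Chapter VIII, \S3]{JS}. This applies conditionally on $\sigma(0)$, outside a set of initial rankings of vanishing probability. So $N^{-1/2}M_T$ is asymptotically normal and independent of $F_0$, with the second term of \eqref{e:var} as its variance.

The variance of $N^{-1/2}F_0$ is the first term of \eqref{e:var}, up to $o(1)$. If its limit is $0$, we are done. Otherwise we use Bolthausen's theorem \cite{Bolt}: if $a(i,k)$ has zero row and column sums and $\sum_ka(\sigma_k,k)$ has variance $1$ for uniform $\sigma$, then the Kolmogorov distance of this sum from the standard normal law is $O(N^{-1}\sum_{i,k}|a(i,k)|^3)$. Here this bound tends to $0$, because $\sum_k\kappa_k^3\le CN$.
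\end{prf}

\section{Example of intensities oscillating with the rank.}\label{s:ex}

Suppose that an online store displays its ranking in pages of $\ell_N$ items, where $\ell_N/N\to0$. The rate at which an item is bought may depend on its line on the page, in a way which differs from item to item. We model this by
\[
w_k(i)=a_i(k\bmod\ell_N),
\]
with arbitrary functions $a_i$ taking values in $[R^{-1},R]$. For instance, with $\ell_N=20$ an item passes through a number of pages proportional to $N$ between two typical purchases. Its intensity then has in general no pointwise limit in the scaled position.

Let $\bar a_i$ be the arithmetic mean of $a_i$ over one page.
\begin{cor}
In this setting, assume that the initial ranking is uniformly random, and that $\frac1N\sum_i\delta_{\bar a_i}$ converges weakly to $\lambda$. Then, almost surely,
\[
\lim_{N\to\infty}\ \sup_{0\le s\le t\le T}\Bigl|Y^{(N)}(s,t)-1+\int e^{-a(t-s)}\lambda(da)\Bigr|=0 .
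\]
\DDD
\end{cor}
\begin{prf}
The distance in $W$ between $w_i^{(N)}$ and the constant $\bar a_i$ is at most $R\ell_N/N$. So Theorem~\ref{t:hom} applies, with a limit carried by the constant functions. For the constant type $a$, the equations \eqref{e:fluid} give $\int_0^1u\,dy=1$ at all times, and
\[
\frac\partial{\partial t}\int_{y_C(s,t)}^1u\,dy=-a\int_{y_C(s,t)}^1u\,dy .
\]
The last integral therefore equals $e^{-a(t-s)}$. Averaging over $a$ and using $\av u=1$, we obtain $1-y_C(s,t)=\int e^{-a(t-s)}\lambda(da)$.
\end{prf}
Thus the ranking curve found in \cite{HH} for position independent intensities remains valid under such page effects, with each intensity replaced by its mean over a page.

\end{document}
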